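# What the worst-case hypervolume guarantees: sharp bounds for multi-objective two-stage robust optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kager and Thielen choose the first-stage decision of a bi-objective two-stage robust problem by maximizing its smallest hypervolume over all scenarios. The regions measured in different scenarios need not coincide. We therefore ask how large the set of targets that can be met in *every* scenario must be. Normalize the reference box to volume one, and let each of $k\ge2$ scenarios have hypervolume at least $v$. For two objectives, we prove that the answer is exactly
$$1-k(1-v)+(k-1)(1-v)^{k/(k-1)}.$$
We identify the unique worst case and also solve the problem for unequal hypervolumes. This gives the optimal form of Harris's correlation inequality in the plane and tight guarantees for the first-stage decisions. For $d$ objectives, we determine the answer up to a factor $(1+o(1))^d$ as $k/d\to\infty$, uniformly in $d$ and $v$. For continuous recourse and $v\le1/2$, the answer is $v^{\min\{k,d\}}$.

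## 1 Introduction

In a two-stage robust problem with several objectives, fixing the first-stage decision leaves one nondominated set for each scenario. Kager and Thielen [10] measure each of these sets by its hypervolume and maximize the smallest of the resulting numbers. They solve this problem by column-and-constraint generation, up to a prescribed gap.

With one objective, the robust optimal value is a cost that can be met whatever happens. The worst-case hypervolume has no such direct meaning. It says that many targets, that is, vectors of upper bounds on the objectives, can be met in each scenario. However, these targets may change with the scenario. A planner who announces a budget and an emission limit in advance needs a target that can be met in all scenarios. We call the volume of the set of such targets the *guaranteed hypervolume* and study the following question:

> How much guaranteed hypervolume does a given worst-case hypervolume imply?

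Section 2 fixes the notation. Section 3 answers the question for two objectives, and Section 4 treats any number of objectives. Section 5 considers continuous recourse and the reference point, and Section 6 concludes.

**Contributions.** Our results are the following.

- For two objectives, we determine the smallest possible guaranteed hypervolume for any number of scenarios and any scenario hypervolumes (Theorem 3.3).
- We deduce tight bounds on how well a decision optimized for one of the two criteria performs under the other. Tightness holds already for the selection problem with two items (Corollary 3.4).
- For any number of objectives, we prove asymptotically matching bounds (Theorem 4.3). Over a wide range, the loss per objective is logarithmic in the number of scenarios, and we find the leading constant.
- We show that this dependence on the number of scenarios disappears for continuous recourse and $v\le1/2$ (Proposition 5.1).

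### 1.1 Related literature

The guaranteed hypervolume is the hypervolume of the point-based min-max counterpart of Kuroiwa and Lee [11], with the second stage allowed to depend on the scenario. It thus robustifies first and scalarizes afterwards, whereas [10] uses the opposite order. Tu et al. [14] study the two orders for general scalarizations. The boundary of the guaranteed region is also the worst attainment surface of Fonseca and Fleming [5]. We are not aware of earlier sharp bounds on its hypervolume in terms of the individual hypervolumes.

The closest earlier result is Harris's inequality [9, 4], which gives the lower bound $v^k$. This is tight if there are no more scenarios than objectives, but it tends to zero as $k$ grows. Our worst case for two objectives is a geometric progression on a hyperbola. Friedrich, Neumann and Thyssen [6] showed that such progressions maximize the hypervolume on hyperbolic fronts. In our setting, their problem corresponds to scenarios whose undominated sets are rectangles of equal area. We allow arbitrary fronts.

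Three ideas in our proofs come from elsewhere. The growth estimate in Lemma 3.1 is a continuous analogue of Macaulay's theorem [12]. Applying a correlation inequality to a rescaled measure follows Gluskin's bound for intersections of slabs [8]. The distribution in Lemma 4.1 comes from the rate-distortion theory of exponential sources [15].

## 2 Fundamentals

Throughout, $d\ge2$ is the number of objectives and $S=\{1,\dots,k\}$ is the set of scenarios. Inequalities between vectors are componentwise, and $u^+=\max\{u,0\}$.

### 2.1 Multi-objective two-stage robust optimization

As in [10], a first-stage decision $x\in\mathcal X$ and a scenario $s$ determine a feasible set $\mathcal Y^s(x)$ and a nonnegative objective vector $f^s(x,y)$, which is to be minimized. We scale the objectives so that the reference point is $\mathbf 1=(1,\dots,1)$. The dominated region and its hypervolume are
$$R^s(x)=\{p\in[0,1]^d:\ f^s(x,y)\le p\text{ for some }y\in\mathcal Y^s(x)\},\qquad \mathrm{HV}^s(x)=\operatorname{vol}R^s(x).$$

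**Definition 2.1.** The *guaranteed hypervolume* of $x$ is $\mathrm{GV}(x)=\operatorname{vol}\bigcap_{s\in S}R^s(x)$.

Clearly, $\mathrm{GV}(x)\le\min_s\mathrm{HV}^s(x)$. We seek the best converse.

A *region* is a closed set $R\subseteq[0,1]^d$ such that $p\in R$ and $p\le q\le\mathbf 1$ imply $q\in R$. The boundary of a set with the latter property is a null set, since each line parallel to $\mathbf 1$ meets it at most once in the open cube. We may therefore pass to closures and treat every $R^s(x)$ as a region.

**Definition 2.2.** For $v_1,\dots,v_k\in(0,1)$, let $m_d(v_1,\dots,v_k)$ be the infimum of $\operatorname{vol}\bigcap_sR^s$ over all regions with $\operatorname{vol}R^s\ge v_s$. If all $v_s$ equal $v$, we write $m_{d,k}(v)$.

We always write $a=1-v$ and $L=\ln(1/a)$, and likewise $a_s$ and $L_s$.

Our examples are *box scenarios*, in which the complement of the region is a box $\prod_j[0,b_j)$. Such a region is dominated by the $d$ points $b_je_j$. It arises when the second stage selects one out of $d$ items.

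### 2.2 Logarithmic coordinates

The substitution $z_j=-\ln p_j$ turns the volume on the cube into the probability measure $\mu$ on $\mathbb R^d_{\ge0}$ with density $e^{-|z|}$, where $|z|=\sum_jz_j$. The complement of a region becomes a relatively open set $A$ with $A+\mathbb R^d_{\ge0}\subseteq A$. We call it the *missed set*.

A region has volume at least $v$ if and only if $\mu(A)\le e^{-L}$. Up to null sets, the missed set of a box scenario with hypervolume $v$ is an orthant $w+\mathbb R^d_{\ge0}$ whose *corner* $w\ge0$ satisfies $|w|=L$. We put
$$G_d(T)=\mu\{|z|\le T\}=\int_0^T\frac{e^{-u}u^{d-1}}{(d-1)!}\,du,$$
with $G_d(T)=0$ for $T\le0$. Rescaling $u$ and using $u\ge1-e^{-u}$, respectively, give
$$G_d(cT)\le c^dG_d(T)\quad(c\ge1),\qquad G_d(L)\ge v^d/d!.\tag{1}$$

We use two classical inequalities.

- *Harris* [9, 4]. Under a product probability measure on $\mathbb R^d$, decreasing events $E_1,\dots,E_k$ satisfy $\Pr(\bigcap_sE_s)\ge\prod_s\Pr(E_s)$.
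- *Brunn–Minkowski* [7]. Nonempty $\sigma$-compact sets $B,C\subseteq\mathbb R^n$ satisfy $\operatorname{vol}(B+C)^{1/n}\ge\operatorname{vol}(B)^{1/n}+\operatorname{vol}(C)^{1/n}$.

The following simple bounds serve as our baseline.

**Lemma 2.3.** We have $m_{d,k}(v)\ge\max\{v^k,G_d(L)\}$. If $k\le d$, then $m_{d,k}(v)=v^k$.

*Proof.* The bound $v^k$ is Harris's inequality. For $k\le d$, it is attained by the regions $\{p:p_s\ge a\}$. A missed set containing $z$ contains an orthant of measure $e^{-|z|}$. Hence no point with $|z|<L$ is missed. ∎

## 3 The guarantee for two objectives

We first show that box scenarios miss the most below every level $|z|=T$. This yields a lower bound in all dimensions (Section 3.1). We then prove that the bound is exact in the plane (Section 3.2) and apply it to first-stage decisions (Section 3.3).

### 3.1 Level decomposition and lower bound

**Lemma 3.1.** Let $A$ be a missed set with $\mu(A)\le e^{-L}$. For every $T\ge0$,
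$$\mu(A\cap\{|z|\le T\})\le e^{-L}G_d(T-L).\tag{2}$$
For $T>L$, equality holds if and only if $A$ is, up to a null set, an orthant whose corner satisfies $|w|=L$.

*Proof.* Let $\Delta_u=\{z\ge0:|z|=u\}$ and $A_u=A\cap\Delta_u$. We view these sets in $\mathbb R^{d-1}$ by dropping the last coordinate, so that $\Delta_u$ has volume $u^{d-1}/(d-1)!$. Define $r(u)\ge0$ by
$$\operatorname{vol}_{d-1}(A_u)=\frac{r(u)^{d-1}}{(d-1)!}.$$
Since $A_u+\Delta_h\subseteq A_{u+h}$, the Brunn–Minkowski inequality gives
$$r(u+h)\ge r(u)+h\qquad\text{if }r(u)>0\text{ and }h\ge0.\tag{3}$$
For an orthant with $|w|=L$, the corresponding function is $r_0(u)=(u-L)^+$, and (2) holds with equality. Put
$$g(u)=\frac{e^{-u}\bigl(r(u)^{d-1}-r_0(u)^{d-1}\bigr)}{(d-1)!}.$$
Then $\int_0^\infty g=\mu(A)-e^{-L}\le0$, and (2) states that $\int_0^Tg\le0$.

Suppose that $r(u_0)>r_0(u_0)$ for some $u_0\le T$. Since $r_0$ is 1-Lipschitz, (3) yields $r>r_0$ on $[u_0,\infty)$. Thus $\int_T^\infty g>0$, and (2) holds strictly. Otherwise, $g\le0$ on $[0,T]$, and (2) holds as well.

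Equality therefore forces $r=r_0$ almost everywhere on $[0,T]$. If $T>L$, the set $A$ then contains points $z$ with $|z|$ arbitrarily close to $L$. These have a limit point $w$ with $|w|=L$. The set $A$ contains the open orthant with corner $w$, which already has measure $e^{-L}$. ∎

**Proposition 3.2.** For every $T\ge0$,
$$m_d(v_1,\dots,v_k)\ge G_d(T)-\sum_{s\in S}a_sG_d(T-L_s).\tag{4}$$
In particular, for $T\ge L$,
$$m_{d,k}(v)\ge\bigl(1-k(1-L/T)^{d-1}\bigr)\,G_d(T).\tag{5}$$

*Proof.* Remove the $k$ missed sets from $\{|z|\le T\}$ and apply Lemma 3.1 to each. This proves (4). Inequality (5) follows because
$$e^{-L}G_d(T-L)=\int_L^T(1-L/u)^{d-1}G_d'(u)\,du\le(1-L/T)^{d-1}G_d(T).\qquad∎$$

### 3.2 Exact value and worst case

For $d=2$, an orthant meets a level in an interval. Intervals can tile the level, so nothing need be lost in (4).

**Theorem 3.3.** Let $k\ge2$. Let $T$ be the unique positive solution of $\sum_s(T-L_s)^+=T$, and put $\omega=e^{-T}$. Then
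$$m_2(v_1,\dots,v_k)=1-\omega-\sum_{s\in S}(a_s-\omega)^+,\tag{6}$$
and this value is attained by box scenarios. In particular,
$$m_{2,k}(v)=1-k(1-v)+(k-1)(1-v)^{k/(k-1)}.\tag{7}$$
Up to null sets and the order of the scenarios, the only regions attaining (7) are those dominated by the pairs of points
$$\bigl(a^{(s-1)/(k-1)},\,0\bigr),\qquad\bigl(0,\,a^{(k-s)/(k-1)}\bigr),\qquad s\in S.\tag{8}$$

*Proof.* The function $T\mapsto\sum_s(1-L_s/T)^+$ is continuous, vanishes for small $T$, increases strictly once it is positive, and tends to $k$. Hence it takes the value 1 exactly once.

*Step 1 (lower bound).* We have $G_2(T)=1-\omega(1+T)$ and
$$a_sG_2(T-L_s)=(a_s-\omega)^+-\omega(T-L_s)^+.$$
Insert these expressions into (4). The choice of $T$ cancels the term $\omega T$ and leaves the right-hand side of (6).

*Step 2 (construction).* Number the scenarios so that $a_s>\omega$ holds exactly for $s\le j$. Put $q_0=\omega$ and
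$$q_s=q_{s-1}\,a_s/\omega,\qquad b_s=\omega/q_{s-1}\qquad(1\le s\le j).$$
The widths $b_s$ decrease from $b_1=1$. The heights $q_s$ increase to
$$q_j=\exp\Bigl(-T+\sum_s(T-L_s)^+\Bigr)=1.$$
Thus the boxes $[0,b_s)\times[0,q_s)$ lie in the unit square. They have areas $a_s$, and their union has area
$$b_1q_0+\sum_{s\le j}b_s(q_s-q_{s-1})=\omega+\sum_{s\le j}(a_s-\omega).$$
For $s>j$, use the box $[0,1)\times[0,a_s)$, which is contained in the first one. This proves (6). For equal hypervolumes, $T=kL/(k-1)$, which gives (7) and the points (8).

*Step 3 (uniqueness).* Suppose that (7) is attained. Then all estimates in the proof of (4) are tight for $T=kL/(k-1)>L$. By Lemma 3.1, the missed sets are orthants with corners $w^s$ and $|w^s|=L$. Moreover, the triangles that they cut out of $\{|z|\le T\}$ overlap only in null sets. Hence the intervals $[w_1^s,\,w_1^s+T-L]\subseteq[0,T]$ have disjoint interiors. There are $k$ of them, each of length $T/k$, so they tile $[0,T]$. This determines the corners. ∎

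For $v=1/2$ and $k=2,4,16,128$, formula (7) gives approximately $0.250$, $0.191$, $0.161$ and $0.154$. As $k\to\infty$, it decreases to $G_2(L)=v+(1-v)\ln(1-v)\ge v^2/2$.

The proof has two further consequences. First, $a_sG_2(T-L_s)\le a_s-e^{-T}(1+T-L_s)$ for all $T$, since the right-hand side is nonnegative. Taking $T=\sum_sL_s/(k-1)$ in (4) shows that any $k\ge2$ decreasing subsets $U_s$ of the unit square satisfy
$$\operatorname{vol}\bigcup_sU_s\ \le\ \sum_s\operatorname{vol}U_s-(k-1)\Bigl(\prod_s\operatorname{vol}U_s\Bigr)^{1/(k-1)}.$$
For $k=2$, this is Harris's inequality.

Second, suppose that the scenarios carry probabilities and all have hypervolume at least $v$, and let $n\ge2$ be an integer. Use Markov's inequality in place of the union bound in (4). It follows that the targets missed with probability less than $1/n$ have volume at least $m_{2,n}(v)$, however many scenarios there are. This is tight for $n$ equally likely scenarios of the form (8).

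### 3.3 First-stage decisions

Let $\mathrm{OPT}=\sup_x\min_s\mathrm{HV}^s(x)$ and $\mathrm{OPT}_{\mathrm G}=\sup_x\mathrm{GV}(x)$. For a target gap $\mathrm{TG}$, a decision $\tilde x$ returned by the algorithm of [10] satisfies $\min_s\mathrm{HV}^s(\tilde x)\ge\mathrm{OPT}/(1+\mathrm{TG})$. We extend $m_{2,k}$ continuously to $[0,1]$.

**Corollary 3.4.** Let $d=2$ and $k\ge2$.

(a) Every such decision satisfies $\mathrm{GV}(\tilde x)\ge m_{2,k}\bigl(\mathrm{OPT}_{\mathrm G}/(1+\mathrm{TG})\bigr)$.

(b) Every maximizer $x^\circ$ of $\mathrm{GV}$ satisfies $\min_s\mathrm{HV}^s(x^\circ)\ge m_{2,k}(\mathrm{OPT})$.

In neither statement can $m_{2,k}$ be increased at any point of $(0,1)$. This holds even for $\mathrm{TG}=0$ and the two-stage problem of selecting one out of two items.

*Proof.* Part (a) follows from Theorem 3.3, the monotonicity of $m_{2,k}$, and $\mathrm{OPT}\ge\mathrm{OPT}_{\mathrm G}$. For (b), take the supremum over $x$ in
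$$\min_s\mathrm{HV}^s(x^\circ)\ge\mathrm{GV}(x^\circ)\ge\mathrm{GV}(x)\ge m_{2,k}\bigl(\min_s\mathrm{HV}^s(x)\bigr).$$

For tightness, give the two items the second-stage costs (8) and the common first-stage cost $(0,1-u)$, where $m_{2,k}(v)<u<v$. Selecting an item in the first stage has value $u$ under both criteria. Waiting has worst-case hypervolume $v$ and guaranteed hypervolume $m_{2,k}(v)$. Hence $\mathrm{OPT}=v$ is attained only by waiting, and $\mathrm{OPT}_{\mathrm G}=u$ only by selecting early. Let $v\downarrow u$ for (a), and let $u\downarrow m_{2,k}(v)$ for (b). ∎

In these instances, $\mathbf 1$ is the smallest ND-including reference point in the sense of [10], that is, the componentwise maximum of all nondominated points. The loss is thus not caused by a poorly chosen reference point.

## 4 More than two objectives

For $d\ge3$, orthants meet a level in simplices, and the tiling is no longer available. We replace it by a random covering (Section 4.1) and prove matching lower bounds (Section 4.2).

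### 4.1 Random box scenarios

We first construct a random corner that works for all points of a level.

**Lemma 4.1.** For every $\tau>1$, there is a constant $C$ with the following property. For every $d$, there is a random vector $w\in\mathbb R^d_{\ge0}$ such that every $z\ge0$ with $|z|\ge\tau$ satisfies
$$\Pr\bigl(w\le z,\ |w|\ge1\bigr)\ \ge\ \pi_d:=(1-1/\tau)^d\,e^{-C\sqrt d}.$$

*Proof.* Put $\delta=1-1/\tau$ and $\Lambda=\lceil3d/(\tau-1)\rceil$. For $\lambda\in\{1,\dots,\Lambda\}$, let $P_\lambda$ be the product distribution in which each coordinate has mass $\delta$ at zero and density $\delta\lambda e^{-\lambda(\tau-1)u}$ for $u>0$. We choose $\lambda$ uniformly and draw $w$ from $P_\lambda$.

By scaling $z$ down, we may assume $|z|=\tau$. Let $\xi_1,\dots,\xi_d$ be independent exponential variables with mean one. Let $Q_\lambda$ be the distribution of the vector with coordinates $w_j=(z_j-\xi_j/\lambda)^+$. Its $j$th coordinate has mass $e^{-\lambda z_j}$ at zero and density $\lambda e^{-\lambda(z_j-u)}$ on $(0,z_j]$. On the set $\{w\le z\}$, we therefore have
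$$\frac{dP_\lambda}{dQ_\lambda}(w)=\prod_j\delta e^{\lambda z_j-\lambda\tau w_j}=\delta^de^{-\tau X},\qquad X=\lambda(|w|-1).\tag{9}$$

Under $Q_\lambda$, we have $X=\sum_j(\lambda z_j-\xi_j)^+-\lambda$. Each summand is a 1-Lipschitz function of $\xi_j$, so $X$ has variance at most $d$. The mean $F(\lambda)$ of this expression satisfies
$$F(0)=0,\qquad F(\lambda+1)-F(\lambda)\le\tau,\qquad F(\Lambda)\ge\Lambda(\tau-1)-d\ge2\sqrt d.$$
Hence some $\lambda\in\{1,\dots,\Lambda\}$ has $2\sqrt d\le F(\lambda)\le2\sqrt d+\tau$. For this $\lambda$, Chebyshev's inequality gives
$$Q_\lambda\bigl(0\le X\le4\sqrt d+\tau\bigr)\ge3/4.$$
By (9), the probability in the statement is at least $\frac{3}{4\Lambda}\,\delta^de^{-\tau(4\sqrt d+\tau)}$. This is at least $\pi_d$ for a suitable $C=C(\tau)$. ∎

**Proposition 4.2.** Let $\tau$ and $\pi_d$ be as in Lemma 4.1. For all $k\ge d$ and $v\in(0,1)$, there are $k$ box scenarios of hypervolume $v$ whose guaranteed hypervolume is at most
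$$\bigl(1+d!\,e^{-(k-d)\pi_d}\bigr)\,G_d(\tau L).$$

*Proof.* Give $d$ scenarios the corners $Le_1,\dots,Le_d$. Up to a null set, they leave only the cube $[0,L)^d$, which has measure $v^d$. For each remaining scenario, draw $w$ independently as in Lemma 4.1. Use the corner $Lw/|w|$ if $|w|\ge1$, and $Le_1$ otherwise.

A point with $|z|\ge\tau L$ lies in each random orthant with probability at least $\pi_d$. The expected guaranteed hypervolume is thus at most $G_d(\tau L)+v^de^{-(k-d)\pi_d}$. Finally, $v^d\le d!\,G_d(\tau L)$ by (1). ∎

### 4.2 Asymptotic value

We need two more estimates. Let $\varphi(u)=ue^{1-u}$ for $0<u\le1$, and let $\varphi(u)=1$ for $u\ge1$. This function is nondecreasing, and $\varphi(cu)\le c\,\varphi(u)$ for $c\ge1$. Moreover,
$$\frac{\varphi(u)^d}{e\sqrt d}\le G_d(ud)\le\varphi(u)^d.\tag{10}$$
The upper estimate is Chernoff's bound. For $u\le1$, the lower one follows from $G_d(T)\ge e^{-T}T^d/d!$ and $d!\le e\sqrt d\,(d/e)^d$. For $u>1$, it follows by monotonicity.

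Next, for $\beta\ge1$, let $\mu_\beta$ be the product measure with density $\beta^de^{-\beta|z|}$. A missed set with $\mu(A)\le e^{-L}$ satisfies
$$\mu_\beta(A)\le e^{-\beta L}.\tag{11}$$
This inequality is known [3, 13], and it also follows from Lemma 3.1. Indeed, for $\beta>1$, the function $d\mu_\beta/d\mu=\beta^de^{-(\beta-1)|z|}$ is a positive mixture of indicators of sets $\{|z|\le T\}$. Hence $\mu_\beta(A)$ is largest for an orthant.

**Theorem 4.3.** For every $\varepsilon\in(0,1)$, there is a constant $K$ such that, for all $d\ge2$, $k\ge Kd$ and $v\in(0,1)$,
$$(1-\varepsilon)^d\,G_d(T^*)\le m_{d,k}(v)\le(1+\varepsilon)^d\,G_d(T^*),\qquad T^*=\frac{L}{1-(d/k)^{1/d}}.$$
The upper bound is achieved with box scenarios.

*Proof.* Consider any sequence of triples $(d,k,v)$ with $t=\ln(k/d)\to\infty$, and write $m=m_{d,k}(v)$. We must show that $(m/G_d(T^*))^{1/d}\to1$. Passing to a subsequence, we may assume that $t/d\to\rho\in[0,\infty]$. Note that $L/T^*=1-e^{-t/d}$.

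*Step 1 (lower bound for $\rho>0$).* If $\rho=\infty$, then $L/T^*\to1$. Lemma 2.3 and (1) give $m\ge G_d(L)\ge(L/T^*)^dG_d(T^*)$.

If $\rho<\infty$, then $d\to\infty$. Put $T=L/(1-(2k)^{-1/(d-1)})$. Then $T\le T^*$ and $T/T^*\to1$. By (5) and (1),
$$m\ge\tfrac12G_d(T)\ge\tfrac12(T/T^*)^dG_d(T^*).$$

*Step 2 (upper bound for $\rho>0$).* Fix $\tau>1/(1-e^{-\rho})$, so that $\ln\frac{\tau}{\tau-1}<\rho$. Here $d=O(t)$, and eventually $k-d\ge e^t$. For some $\eta>0$, we thus eventually have
$$\ln\bigl((k-d)\pi_d\bigr)\ge t-d\ln\frac{\tau}{\tau-1}-C\sqrt d\ge\eta t.$$
Since $\ln d!=O(t^2)$, Proposition 4.2 and (1) yield
$$m\le(1+o(1))\,G_d(\tau L)\le(1+o(1))\,(\tau L/T^*)^d\,G_d(T^*).$$
The ratio $\tau L/T^*$ tends to $\tau(1-e^{-\rho})$, which can be chosen arbitrarily close to 1.

In the remaining steps, $\rho=0$. Then $d\to\infty$ and $T^*/d=(1+o(1))L/t$. By (10), it suffices to show that
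$$m^{1/d}=(1+o(1))\,\varphi(L/t).\tag{12}$$

*Step 3 (lower bound for $\rho=0$).* Let $\beta=\max\{1,(t+\sqrt t)/L\}$. Take any $k$ regions of volume at least $v$, and let $W$ be the set of points $z$ that none of them misses. By (11) and Harris's inequality,
$$\mu_\beta(W)\ge\bigl(1-e^{-t-\sqrt t}\bigr)^k\ge\exp\bigl(-2de^{-\sqrt t}\bigr)=e^{-o(d)}.$$
Fix $\eta\in(0,1)$. By (10), the set $\{|z|<(1-\eta)d/\beta\}$ has $\mu_\beta$-measure at most $\varphi(1-\eta)^d$, which is exponentially small. Removing it from $W$ leaves a set of $\mu_\beta$-measure $e^{-o(d)}$. On this set,
$$\frac{d\mu}{d\mu_\beta}=\beta^{-d}e^{(\beta-1)|z|}\ge\varphi(1/\beta)^d\,e^{-\eta d}.$$
Also, $\varphi(1/\beta)=\varphi(L/(t+\sqrt t))\ge(1-o(1))\,\varphi(L/t)$. Hence $m^{1/d}\ge(1-o(1))\,e^{-\eta}\varphi(L/t)$, and $\eta$ is arbitrary.

*Step 4 (upper bound for $\rho=0$).* Fix $\sigma>0$. Split the objectives into $n=\lceil\sigma d/t\rceil$ blocks whose sizes differ by at most one, and assign $k'=\lfloor k/n\rfloor$ scenarios to each block. Each block size $d'$ satisfies $d'=(1+o(1))\,t/\sigma$ and $\ln(k'/d')=t+o(1)$. Step 2 therefore applies to every block, with $\sigma$ in place of $\rho$. Together with (10), it provides box scenarios whose guaranteed hypervolume in the block is at most
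$$\Bigl((1+o(1))\,\frac{\sigma}{1-e^{-\sigma}}\,\varphi(L/t)\Bigr)^{d'}.$$
Extend the corners of these scenarios by zeros outside their block, and repeat scenarios to reach a total of $k$. The guaranteed region is then the product of the guaranteed regions of the blocks. Multiplying the bounds and letting $\sigma\downarrow0$ completes the proof of (12). ∎

We close this section with two special cases. For fixed $v$, if $\ln(k/d)\to\infty$ and $\ln(k/d)=o(d)$, then (12) becomes
$$m_{d,k}(v)^{1/d}\sim\frac{e\,\ln\frac1{1-v}}{\ln(k/d)}.$$
For $k=d^2$, for example, this is $eL/\ln d$, whereas Lemma 2.3 gives only about $eL/d$.

Moreover, for all $k\ge d$ and $v\le1/2$, we have, with absolute constants,
$$m_{d,k}(v)^{1/d}=\Theta\Bigl(\frac{v}{\min\{d,\ 1+\ln(k/d)\}}\Bigr).\tag{13}$$
For $k\ge Kd$, this follows from Theorem 4.3 with $\varepsilon=1/2$ and from (10). For smaller $k$, it follows from $m_{d,\lceil Kd\rceil}(v)\le m_{d,k}(v)\le v^d$.

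## 5 Continuous recourse and choice of the reference point

If the second stage is a linear program, all regions $R^s(x)$ are convex. The denominator in (13) then disappears.

**Proposition 5.1.** Let $0<v\le1/2$. Every convex region of volume at least $v$ contains $[1-v,1]^d$. Consequently, the smallest guaranteed hypervolume of $k$ such regions is $v^{\min\{k,d\}}$.

*Proof.* Suppose that such a region $R$ does not contain $(1-v)\mathbf 1$. Separate this point from the closed convex set $R+\mathbb R^d_{\ge0}$. This gives $c\ge0$ with $|c|=1$ and $\gamma\in(1-v,1]$ such that $c^\top p\ge\gamma$ on $R$.

Let $Z$ be uniform on the cube. The density of $c^\top Z$ is symmetric about $1/2$, and it is unimodal by the Brunn–Minkowski inequality. Thus $u\mapsto\Pr(c^\top Z\ge u)$ is convex on $[1/2,1]$, with values $1/2$ and $0$ at the endpoints. It follows that $\operatorname{vol}R\le1-\gamma<v$, a contradiction.

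This proves the lower bound $v^d$, and Harris's inequality gives $v^k$. The convex regions $\{p:p_j\ge1-v\}$ attain the larger of these two values. ∎

It is common to enlarge the reference point slightly beyond the nondominated points. This gives a ratio that depends on neither $v$ nor $k$.

**Proposition 5.2.** Let $\theta\in(0,1)$. Suppose that, in every scenario, each objective vector attainable for $x$ is weakly dominated by an attainable vector in $[0,\theta]^d$. Then
$$\mathrm{GV}(x)\ge(1-\theta)^{d-1}\min_s\mathrm{HV}^s(x).$$
The factor is best possible for $k\ge d$.

*Proof.* Let $0<u<\min_s\mathrm{HV}^s(x)$. Every scenario attains a vector with first coordinate at most $1-u$, and hence a vector in $[0,1-u]\times[0,\theta]^{d-1}$. So all targets in $[1-u,1]\times[\theta,1]^{d-1}$ are guaranteed. Equality holds if the scenarios have the single points $\theta e_1,\dots,\theta e_d$. ∎

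For two objectives and a reference point equal to $1.1$ times an ND-including point, the two criteria thus differ by a factor of at most 11. For twice an ND-including point, they differ by a factor of at most 2.

## 6 Conclusion

A large hypervolume in every scenario forces a large set of targets that can be met in all of them. For two objectives, we have determined this relation exactly, together with the loss from optimizing one criterion in place of the other. For more objectives, we have determined the $d$th root of the guarantee asymptotically as $k/d\to\infty$.

We have not found the exact value for $k>d\ge3$. Appendix A shows that this would require the optimal hypervolume of a given number of points on a linear front. Box scenarios are worst, exactly or asymptotically, in all regimes of $m_{d,k}$ settled here. Whether they are worst for all $d$, $k$ and $v$ remains open.

## Appendix A Small hypervolumes

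Let $H_{d,n}$ be the largest hypervolume, with reference point $\mathbf 1$, of $n$ points on the linear front $\Delta_1=\{w\ge0:|w|=1\}$. Finding it is an instance of the optimal distribution problem of [1, 2]. We know no general solution for $d\ge3$.

**Proposition A.1.** For fixed $k\ge d$, we have $\lim_{v\downarrow0}m_{d,k}(v)/v^d=1-H_{d,k-d}$.

*Proof.* For $\mathbf w=(w^1,\dots,w^k)\in\Delta_1^k$, let $N(\mathbf w)$ be the set of all $z\ge0$ for which no $s$ satisfies $z\ge w^s$. If some $e_j$ is not among the $w^s$, then $N(\mathbf w)$ contains a tube along the $j$th axis and has infinite volume. Otherwise, $N(\mathbf w)\subseteq[0,1)^d$. Hence
$$\min_{\mathbf w}\operatorname{vol}N(\mathbf w)=1-H_{d,k-d}.$$
The box scenarios with corners $Lw^s$ give $m_{d,k}(v)\le L^d\operatorname{vol}N(\mathbf w)$. Since $L/v\to1$, this proves the upper bound.

For the lower bound, fix $M\ge1$. Let $v$ be so small that $Mv<1$ and $c:=1-\binom d2M^2v>0$. For a region $R$ of volume at least $v$, put $D=\mathbf 1-R$. Let $u_j$ be the largest $u\in[0,M]$ with $v\cdot(M,\dots,u,\dots,M)\in D$, where $u$ is in position $j$. If there is no such $u$, put $u_j=0$.

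We claim that $\sum_ju_j\ge c$. This is clear if some $u_j$ equals $M$. Otherwise, every $z\in D$ has two coordinates below $Mv$ or satisfies $z_j\le vu_j$ for some $j$. Thus $v\le\binom d2M^2v^2+v\sum_ju_j$, which proves the claim.

Choose $w\in\Delta_1$ with $cw_j\le u_j$ for all $j$. Then $D$ contains every $z\in[0,Mv]^d$ with $z_j<vcw_j$ for some $j$. Applying this to all $k$ regions gives
$$m_{d,k}(v)\ge(cv)^d\min_{\mathbf w}\operatorname{vol}\bigl(N(\mathbf w)\cap[0,M]^d\bigr).$$
Let $v\downarrow0$, so that $c\to1$. The volumes on the right are continuous in $\mathbf w$ and increase to $\operatorname{vol}N(\mathbf w)$ as $M\to\infty$. Since $\Delta_1^k$ is compact, their minima converge to $\min_{\mathbf w}\operatorname{vol}N(\mathbf w)$. ∎
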